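# The Price of Watched Attention in Zero-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deceiver gains from seeing where its opponent looks. We determine how many sensors make up for this exposure in finite discounted zero-sum stochastic games with unit-cost, conditionally independent sensors and returns normalized to $[0,1]$. Suppose that Player 1 secures some value with $k$ sensors per step against an opponent who knows the state and all sensor outputs, but not which sensors she reads. We show that she secures the same value up to $\varepsilon$ with $O(kH\log D/\varepsilon^2)$ sensors per step, chosen deterministically and in full view. Here $H$ is the effective horizon, and $D$ bounds the one-step branching of the sensed part of the state. The bound does not otherwise depend on the number of states or sensors, and it is optimal in the worst case, jointly in $k$, $H$, $D$ and small $\varepsilon$. The new policy is built explicitly from the old one. We also treat each sensor system separately, against the stronger benchmark in which the outputs are hidden too. A single minimax estimation risk determines, up to constant factors, the horizon at which being watched becomes costly in the worst game. For noiseless sensors, it determines the worst-case loss itself up to constant factors.

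## I. Introduction

*Covert attention* [2] is attention that an onlooker cannot read from one's gaze. Against an adversary, it can be worth many sensors. Consider a guard who must name a uniformly random cell of a large grid and say whether an intruder is in it. One unseen glance is enough. If the intruder watches her, then naming a cell she has inspected is predictable, and naming any other cell is a guess.

Karabag, Milzman, and Topcu [1] study deception of a rationally inattentive [3] player in a zero-sum stochastic game. Their Player 1 selects sensors by a deterministic greedy rule and updates her belief under a presumed policy of Player 2. Their Player 2 knows her observations, reconstructs her mixed action, and exploits it. She is thus short of sensors, wrong about her opponent, and watched by him. We ask how much the last of these handicaps matters. How many sensors does a watched player need in order to do as well, against every deceiver, as an unwatched player with $k$ sensors?

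We answer this question for finite games with unit-cost, conditionally independent sensors. Returns are normalized to $[0,1]$, and $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. Let $D$ bound the number of values that the sensed part of the state can take after one step.

We first convert any policy with $k$ sensors into one that selects $m$ sensors deterministically and keeps no secrets between steps. The original policy is evaluated against an opponent who sees all sensor outputs but not her selection. The new one is evaluated against an opponent who also sees her selection. The guarantee drops by at most
$$4\sqrt{kH\ln D/m}$$
(Theorem 1). The conversion uses neither the rewards nor a correct model of Player 2. Its sensor selection is greedy, and its belief update favors the states in which her current estimate would be most wrong.

We then show that this rate, capped at $1$, is attained up to an absolute constant for all $k,m,H$ and $D\ge2$, even if the watched player may randomize her selection (Theorem 2). Secrecy of attention is therefore worth a factor $\Theta(H\log D/\varepsilon^2)$ in sensors in the worst case, for small tolerance $\varepsilon$.

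Finally, we fix an arbitrary sensor system and hide both the selection and the outputs from Player 2. The largest loss from being watched, over all games, lies between $1-(1+H\varphi/2)^{-1/2}$ and $\sqrt{8H\varphi}$, where $\varphi$ is the minimax risk of a one-step estimation problem (Theorem 3). For noiseless sensors, this loss is $\Theta(\min\{1,H\varphi\})$.

*Related work:* The closest work is [1], which builds on greedy online perception [4]. Its loss bound for Player 1 requires Player 2 to follow the presumed policy, and it does not compare information structures. With watched attention, the game is a one-sided partially observable stochastic game [5]. With covert attention, both players have private information. Hidden sensors are studied for qualitative objectives in [6], and leakage of a mixed strategy in one-shot games is studied in [7], [8]. We know of no earlier bound on the sensing budget that replaces secrecy in a stochastic game.

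For a single step with noiseless sensors, one can run several independent copies of a covert policy and follow a random one, as in the sparsification of mixed strategies [9], [10]. This argument does not extend over time, because her actions reveal which copy she follows. Theorem 3 is in the spirit of the value-based distance of [11], which compares exogenous information structures in one-shot games. Hiding an access pattern is also the goal of oblivious RAM [12], but those constructions rearrange the memory, and Player 1 cannot rearrange what she senses. An opponent who knows her entire internal state resembles the white-box adversary of [13].

We use several known ideas: tempered likelihoods for Hellinger estimation [14], exponential bonuses in a posterior [15], pessimistic estimators [16], Assouad's hypercube [18], and likelihood-ratio betting [19]. Lemma 1 is a version of the approximate chain rule for the Hellinger distance [17], for which we give a short proof.

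## II. Preliminaries and Notation

### A. Distances between distributions

For distributions $P,Q$ on a finite set, $\mathrm{TV}(P,Q)$ is the total variation distance, and
$$h(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$$
is the squared Hellinger distance. The function $h$ is convex in each argument. Over product distributions, $1-h$ is multiplicative, so $h$ is subadditive. We have $\mathrm{TV}\le\sqrt{2h}$ always, and $\mathrm{TV}\le 2h$ if $P$ is a point mass.

### B. Stochastic games with online sensor selection

A game has a finite state set $S$, finite action sets $A^1,A^2$, a transition kernel, an initial distribution, a reward $r:S\times A^1\times A^2\to[0,1]$, and a discount factor $\gamma\in[0,1)$. Under policies $\pi$ and $\sigma$, Player 1 maximizes and Player 2 minimizes
$$J(\pi,\sigma)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(s_t,a^1_t,a^2_t).$$

The sensors depend on the state through its *scene* $x_t=\xi(s_t)$, which lies in a finite set $X$. One may always take $X=S$, as in [1]. There are $N$ sensors, and sensor $i$ has output law $O^i(x)$ on a finite set. For $I\subseteq[N]$, we write $O^I(x)$ for the product law and $O^I(x,y)$ for the probability it gives to $y$. The sensors are *noiseless* if every $O^i(x)$ is a point mass.

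**Assumption 1.** Given $x_t$, the outputs $\omega^1_t,\dots,\omega^N_t$ are independent of each other and of the past. Each sensor has unit cost.

At step $t$, Player 1 selects a set $I_t$ and reads the outputs in it. The players then act simultaneously. She knows only her own sets, readings and actions. A policy has *budget* $k\ge1$ if $|I_t|\le k$ at every step. Policies may be randomized and history-dependent.

The game has *branching at most $D$* if at most $D$ scenes can occur initially, and at most $D$ scenes can follow any given scene and action of Player 1. One can always take $D=|X|$. If the scene is the position of a target that moves to adjacent cells of a planar grid, one can take $D=9$ for any grid size.

### C. Watched, covert, and private attention

When he acts at step $t$, Player 2 knows $s_0,\dots,s_t$ and all earlier actions. We distinguish three cases by what else he knows, up to and including step $t$.

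- **Watched:** her sets and her readings. This is the setting of [1].
- **Covert:** the outputs of all $N$ sensors, but not her sets.
- **Private:** nothing else.

Let $V^{\rm w}(k)$, $V^{\rm c}(k)$ and $V^{\rm p}(k)$ be the respective values of $\sup_\pi\inf_\sigma J(\pi,\sigma)$ over policies $\pi$ of budget $k$. We have $V^{\rm c}\le V^{\rm p}$. Equality holds for noiseless sensors, whose outputs Player 2 can compute from the state.

A policy is *transparent* if its sensor set and its mixed action are deterministic functions of her history. Its only randomness is the draw of the current action. The policy of Player 1 in [1] is transparent.

## III. Transparent Sensor Selection Imitating Covert Attention

### A. Greedy selection with a suspicious belief

We represent a policy $\pi$ of budget $k$ as a controller with memory $z_t$ and initial law $z_0\sim\nu_0$. In memory $z$, it selects a set $I(z)$, receives readings $y$, and draws its action and next memory from $\pi(a,z'\mid z,y)$. Every policy has this form, with $z_t$ consisting of her history and the selected set.

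The transparent player never commits to a value of $z_t$. She keeps a distribution $\nu_t$ over it, conditioned on the actions she has played. She looks where the controller is likely to look, estimates the scene, and imputes the readings that she lacks.

She also keeps a belief $b_t$ over scenes, propagated by a *reference model* $p_0(x)$, $p(x'\mid x,a)$. We require only that this model give positive probability to every initial scene and every scene transition that can occur. When $X=S$, any presumed policy of Player 2 with full support yields such a model.

Write $h_i(x,x')=h(O^i(x),O^i(x'))$. At step $t$, let $u_i=\nu_t\{z:i\in I(z)\}/k$, so that $\sum_iu_i\le1$. For $F\subseteq[N]$, define
$$\rho_F(x,x')=\prod_{i\in F}\bigl(1-h_i(x,x')\bigr),\qquad d_F(x,x')=\sum_{i\notin F}u_i\,h_i(x,x'),$$
$$\Phi_j(F)=\sum_{x,x'}b_t(x)\,b_t(x')\,\rho_F(x,x')\,e^{j\,d_F(x,x')}.$$
The factor $\rho_F$ measures how easily the sensors in $F$ confuse two scenes. The term $d_F$ measures how much that confusion would distort the imputed readings.

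**Algorithm 1: Transparent imitation with budget $m$.** Set $b_0=p_0$, and break all ties in a fixed order. At step $t$:

1. Start with $F=\emptyset$. For $j=1,\dots,m$, replace $F$ by $F\cup\{i\}$, where $i\in[N]$ minimizes $\Phi_j(F\cup\{i\})$. Select $F_t=F$ and obtain the readings $\omega$.
2. Put $g(x)=b_t(x)\sqrt{O^F(x,\omega)}$, and set
$$\hat x_t\in\arg\min_{x'}\sum_xg(x)\,e^{m\,d_F(x,x')},\qquad b_t'(x)\propto g(x)\,e^{m\,d_F(x,\hat x_t)/2}.\tag{1}$$
3. For each $z$, let $Q_t(\cdot\mid z)$ be the law on readings of $I(z)$ that copies $\omega$ on $I(z)\cap F$ and draws the rest from $O^{I(z)\setminus F}(\hat x_t)$.
4. Form
$$\lambda_t(a,z')=\sum_{z,y}\nu_t(z)\,Q_t(y\mid z)\,\pi(a,z'\mid z,y).$$
Draw $a^1_t$ from its action marginal, and set $\nu_{t+1}=\lambda_t(\cdot\mid a^1_t)$.
5. Set $b_{t+1}(x')=\sum_xb_t'(x)\,p(x'\mid x,a^1_t)$.

For a finite-state controller, each step takes a number of real operations polynomial in $m$, $|X|$, and the sizes of the sensor and controller tables.

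The exponential factor in (1) works against the confirmation bias described in [1]. A deceiver who predicts $F_t$ can stay in a scene that these sensors do not separate from $\hat x_t$, and Bayes' rule would never raise its odds against $\hat x_t$. Under (1), these odds grow whenever the unread sensors that the controller might use would separate the two scenes.

### B. Value loss compared to covert attention

Let $\ell_0=-\ln p_0(x_0)$ and $\ell_t=-\ln p(x_t\mid x_{t-1},a^1_{t-1})$ for $t\ge1$. These terms measure how surprising the play is under the reference model.

**Theorem 1.** *Under Assumption 1, let $\pi$ be any policy of budget $k$, and let $\pi'$ be the transparent policy of budget $m$ given by Algorithm 1. For every policy $\sigma$ of Player 2 in the watched game, there is a policy $\tilde\sigma$ in the covert game such that*
$$|J(\pi',\sigma)-J(\pi,\tilde\sigma)|\le4\sqrt{\frac{k\Lambda}{m}},\qquad\text{where }\Lambda=\mathbb E_{\pi',\sigma}\sum_{t\ge0}\gamma^t\ell_t .$$
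*In particular, every game with branching at most $D$ satisfies*
$$V^{\rm w}(m)\ \ge\ V^{\rm c}(k)-4\sqrt{\frac{kH\ln D}{m}},\tag{2}$$
*even if the watched player is restricted to transparent policies. For noiseless sensors, the two error terms can be replaced by $2k\Lambda/m$ and $2kH\ln D/m$.*

The proof is in the appendix. The greedy rule ensures that the logarithm of the belief in the true scene rises, in expectation, in proportion to the imputation error. This holds for every possible true scene, so Player 2 cannot escape it by steering the state. The logarithm is never positive, and a transition lowers it by at most $\ell_t$. Hence the total imputation error is bounded by the total surprise. A covert opponent can run Algorithm 1 himself and pass its sets and readings to $\sigma$. The resulting play differs from the watched play only through the imputed readings.

Thus $m\ge16kH\ln D/\varepsilon^2$ sensors replace secrecy up to a loss of $\varepsilon$, whatever the planning horizon of the deceiver. For the deceiver, the theorem says that any gain against the watched policy $\pi'$ can nearly be reproduced against $\pi$ without seeing where she looks.

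## IV. Deceptive Deviations That Exploit Watched Attention

### A. A matching lower bound

**Theorem 2.** *For all integers $k,m\ge1$ and $D\ge2$, and every $\gamma\in[0,1)$, there are a game with at most $D$ scenes and a finite sensor system satisfying Assumption 1 such that*
$$V^{\rm c}(k)-V^{\rm w}(m)\ \ge\ \frac1{2000}\min\left\{1,\sqrt{\frac{kH\ln D}{m}}\right\}.$$

So for $\varepsilon<1/2000$, a budget of order $kH\ln D/\varepsilon^2$ is necessary in the worst case. The bound applies to all watched policies, so randomized selection does not improve the worst-case rate of Algorithm 1.

In the construction, Player 1 must play a mixed action that depends slightly on the scene. Covertly, she obtains nearly the right mixture by repeating the output of a random sensor. When watched, she has to estimate the mixture, and Player 2 knows the direction of her error. He uses it to bias a random walk, which amplifies his per-step advantage by a factor of order $\sqrt H$. The full proof is in the appendix.

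### B. The price for a given sensor system

Theorem 2 chooses the sensors adversarially. We now fix the system $(X,O^1,\dots,O^N)$ and let only the game vary. Define
$$\Gamma(k,m,\gamma)=\sup\bigl[V^{\rm p}(k)-V^{\rm w}(m)\bigr],$$
where the supremum is over all finite games with discount factor $\gamma$ and scenes in $X$.

We compare $\Gamma$ with a problem that has no dynamics and no rewards. A *forecaster* selects a possibly random set $F$ of at most $m$ sensors and reads it. For each set $I$ with $|I|\le k$, it then outputs a distribution $Q_I$, which is its estimate of $O^I(x)$. Let
$$\varphi=\varphi(k,m)=\sup_q\ \min_{\text{forecasters}}\ \max_{x\in X}\ \mathbb E_x\sum_Iq(I)\,h\bigl(O^I(x),Q_I\bigr),\tag{3}$$
where $q$ ranges over distributions on sets of at most $k$ sensors. By convexity, $Q_I$ may be taken to be a function of $F$ and the readings. The minimum then exists by compactness.

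**Theorem 3.** *For every sensor system satisfying Assumption 1, all $k,m\ge1$, and every $\gamma\in[0,1)$,*
$$1-\frac1{\sqrt{1+H\varphi/2}}\ \le\ \Gamma(k,m,\gamma)\ \le\ \sqrt{8H\varphi}.$$
*If the sensors are noiseless, then*
$$\tfrac16\min\{1,H\varphi\}\ \le\ \Gamma(k,m,\gamma)\ \le\ \min\{1,2H\varphi\}.$$

Each sensor system therefore has a critical horizon $1/\varphi$. Well below it, $m$ watched sensors are nearly as good as $k$ private ones in every game. Well above it, some game has private value near $1$ and watched value near $0$. In particular, $\lim_{\gamma\to1}\Gamma$ is either $0$ or $1$.

The upper bound replaces the first three steps of Algorithm 1 by an optimal forecaster. For the lower bound, Player 2 bets on Player 1's action at the odds of a true private reading. These bets are essentially fair against a private player, while every estimation error of a watched player is profitable. The state and action sets of this game are finite but may be large. The proof is in the appendix.

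## V. Examples

We evaluate $\varphi$ for three kinds of sensor systems.

**Proposition 1.** *Let $k,m\ge1$.*

*(a) If every sensor is one of at least $m$ identical copies, then $\varphi\le k\ln|X|/m$.*

*(b) Suppose that the sensors are noiseless and binary, and that the scenes, viewed as functions from sensors to $\{0,1\}$, have VC dimension at most $v$. Then $\varphi\le2kv/(m+1)$. For every $v\ge1$, some such system has $\varphi\ge\frac1{64}\min\{1,kv/m\}$.*

*(c) If there is only one sensor, and two scenes give it distinct output laws with overlapping supports, then $\varphi>0$.*

By (a) and Theorem 3, replicated sensors make up even for fully private readings, with loss at most $\sqrt{8kH\ln|X|/m}$. The sensors in the proof of Theorem 2 are of this kind, so the square root in Theorem 3 cannot be removed.

By (b), the worst-case loss for noiseless binary sensors of VC dimension at most $v$ is $\Theta(\min\{1,kHv/m\})$. The lower bound uses the guard of the introduction, with $v$ intruders.

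By (c), a noisy reading that cannot be repeated may be a secret that no budget replaces. For arbitrary sensors, (2) would therefore be false with $V^{\rm p}$ in place of $V^{\rm c}$.

## VI. Conclusions

For unit-cost, conditionally independent sensors and small $\varepsilon$, hiding which sensors are read is worth a factor $\Theta(H\log D/\varepsilon^2)$ in budget in the worst case. A deterministic greedy rule with a suspicious belief attains this factor. For a fixed sensor system, a one-step estimation risk governs the worst-case loss relative to private sensing. The upper bounds are informative when the number of available sensors is large. They convert a given policy and do not address the cost of computing a good one. Opponents who see attention only partially or with a delay remain to be studied.

## Appendix: Proofs

**Lemma 1.** *Let $\mathsf P$ and $\tilde{\mathsf P}$ be laws of a finite sequence of finite-valued variables, generated by kernels $P_j$ and $\tilde P_j$ that depend on the preceding variables. Then*
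$$\mathrm{TV}(\mathsf P,\tilde{\mathsf P})\le\sqrt{8\,\mathbb E_{\mathsf P}\sum_jh(P_j,\tilde P_j)}\qquad\text{and}\qquad\mathrm{TV}(\mathsf P,\tilde{\mathsf P})\le\mathbb E_{\mathsf P}\sum_j\mathrm{TV}(P_j,\tilde P_j).$$

*Proof.* For the second bound, couple the kernels optimally until the sequences first differ.

For the first bound, let $f(y)=(1-y)_+^2$. For all $y,\eta\ge0$,
$$f(y\eta)\le f(y)+y(1-y)_+(1-\eta^2)+(1-\eta)^2.\tag{4}$$
For $y\le1$, this follows from the identity
$$(1-y\eta)^2=(1-y)^2+y(1-y)(1-\eta^2)+y(1-\eta)^2.$$
For $y\ge1$, it follows from $f(y\eta)\le f(\eta)$.

Under $\mathsf P$, let $\eta_j=\sqrt{\tilde P_j/P_j}$, evaluated at the $j$th variable, and let $Y_j=\eta_1\cdots\eta_j$, with $Y_0=1$. Let $\kappa_j$ be the mass of $\tilde P_j$ outside the support of $P_j$. Given the past, $1-\eta_j^2$ has mean $\kappa_j$, and $(1-\eta_j)^2$ has mean $2h(P_j,\tilde P_j)-\kappa_j$. Since $y(1-y)_+\le1$, (4) gives
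$$\mathbb Ef(Y_j)\le\mathbb Ef(Y_{j-1})+2\,\mathbb E\,h(P_j,\tilde P_j).$$
The final value $Y$ satisfies $\mathrm{TV}(\mathsf P,\tilde{\mathsf P})=\mathbb E(1-Y^2)_+\le2\,\mathbb E(1-Y)_+\le2\sqrt{\mathbb Ef(Y)}$, and the bound follows. ∎

Call $\pi'$ an *imitation* of the controller $\pi$ if it has the following form. At each step it selects a set $F_t$, possibly at random. It then chooses laws $Q_t(\cdot\mid z)$ as a function of its history, and performs Step 4 of Algorithm 1. We compare $Q_t$ with one of two kernels $R_t$.

- In the *covert case*, $R_t(\cdot\mid z)$ copies the readings on $I(z)\cap F_t$ and draws the rest from $O^{I(z)\setminus F_t}(x_t)$.
- In the *private case*, $R_t(\cdot\mid z)=O^{I(z)}(x_t)$.

**Lemma 2.** *Let $\pi'$ be an imitation of $\pi$, and let $\sigma$ be a policy of Player 2 in the watched game. In either case, put*
$$e_t=\mathbb E_{\pi',\sigma}\sum_z\nu_t(z)\,h\bigl(Q_t(\cdot\mid z),R_t(\cdot\mid z)\bigr).$$
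*There is a policy $\tilde\sigma$ in the covert or private game, respectively, with*
$$|J(\pi',\sigma)-J(\pi,\tilde\sigma)|\le\sqrt{8\sum\nolimits_t\gamma^te_t}.$$
*If $e_t$ is defined with $\mathrm{TV}$ in place of $h$, the difference is at most $\sum_t\gamma^te_t$.*

*Proof.* We define two laws on the sequence that starts with $z_0\sim\nu_0$ and lists, for each $t$,
$$s_t,\quad(F_t,\omega_t^{F_t}),\quad y_t,\quad(a^1_t,z_{t+1}),\quad a^2_t.$$
The following kernels are common to both laws:

- the state follows the transition kernel of the game;
- $F_t$ follows the selection rule of $\pi'$, and $\omega_t^{F_t}\sim O^{F_t}(x_t)$;
- $(a^1_t,z_{t+1})\sim\pi(\cdot\mid z_t,y_t)$;
- $a^2_t$ follows $\sigma$, applied to the states, the earlier actions, and the pairs $(F,\omega^F)$ so far.

The quantities $\nu_t$ and $Q_t$ are computed from the pairs $(F,\omega^F)$ and the actions $a^1$, as in $\pi'$. If an update of $\nu$ conditions on an action of probability zero, we assign it a fixed arbitrary value. The laws differ only in that $y_t\sim Q_t(\cdot\mid z_t)$ under $\mathsf P$, and $y_t\sim R_t(\cdot\mid z_t)$ under $\tilde{\mathsf P}$.

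*The law $\mathsf P$ describes $\pi'$ against $\sigma$.* Call all variables other than the $y$'s and $z$'s visible. We claim that $z_t$ has law $\nu_t$ given the visible variables up to $\omega_t^{F_t}$. This holds at $t=0$. If it holds at $t$, then $(a^1_t,z_{t+1})$ has conditional law $\lambda_t$, so $z_{t+1}$ has law $\nu_{t+1}$ once $a^1_t$ is also given. The kernels of $a^2_t$, $s_{t+1}$, $F_{t+1}$ and the new readings involve only visible variables. Conditioning on them leaves this law unchanged, which proves the claim. Hence $a^1_t$ has the conditional law prescribed by Step 4, and the visible variables are distributed as in the play of $\pi'$ against $\sigma$. Moreover,
$$\mathbb E_{\mathsf P}\,h\bigl(Q_t(\cdot\mid z_t),R_t(\cdot\mid z_t)\bigr)=e_t.$$

*The law $\tilde{\mathsf P}$ describes $\pi$ against an admissible $\tilde\sigma$.* Let Player 1 run $\pi$ on her true readings $y_t$. Player 2 sees her actions, so he can compute $\nu_t$, generate $F_t$, and consult $\sigma$. In the covert case, he takes $\omega_t^{F_t}$ from the true outputs, which he sees. In the private case, he draws it himself from $O^{F_t}(x_t)$. By Assumption 1, the law of $y_t$ given the preceding listed variables is $R_t(\cdot\mid z_t)$ in both cases.

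By Lemma 1, the expected rewards at step $T$ differ by at most $(8\sum_{t\le T}e_t)^{1/2}$. Average over $T$ with weights $(1-\gamma)\gamma^T$, and apply Jensen's inequality together with
$$(1-\gamma)\sum_T\gamma^T\sum_{t\le T}e_t=\sum_t\gamma^te_t.\tag{5}$$
The last assertion follows in the same way from the second bound of Lemma 1. ∎

**Lemma 3.** *Fix a step of Algorithm 1, and let $F=F_t$. For every scene $x$ with $b_t(x)>0$, if the readings have law $O^F(x)$, then*
$$\mathbb E\ln b_t'(x)-\ln b_t(x)\ \ge\ \frac m2\,\mathbb E\,d_F(x,\hat x_t).$$

*Proof.* We first show that $\Phi_m(F)\le1$. Choose a probability vector $\bar u\ge u$ on $[N]$. For any set $G$ and any pair of scenes,
$$\sum_i\bar u_i\,\rho_{G\cup\{i\}}\le\rho_G\,(1-d_G)\le\rho_G\,e^{-d_G},\qquad d_{G\cup\{i\}}\le d_G.$$
Therefore
$$\min_i\Phi_j(G\cup\{i\})\le\sum_i\bar u_i\,\Phi_j(G\cup\{i\})\le\Phi_{j-1}(G).$$
Since $\Phi_0(\emptyset)=1$, the greedy rule gives $\Phi_m(F)\le1$.

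Let $Z(\omega)=\sum_{x'}g(x')e^{m\,d_F(x',\hat x_t)/2}$ be the normalizer in (1). By the Cauchy–Schwarz inequality and the choice of $\hat x_t$,
$$Z(\omega)^2\le\sum_{x''}g(x'')\sum_{x'}g(x')\,e^{m\,d_F(x',\hat x_t)}\le\sum_{x',x''}g(x')g(x'')\,e^{m\,d_F(x',x'')}.$$
We have $\sum_\omega g(x')g(x'')=b_t(x')b_t(x'')\rho_F(x',x'')$. Summing over $\omega$ thus gives $\sum_\omega Z(\omega)^2\le\Phi_m(F)\le1$.

For readings with $O^F(x,\omega)>0$, we have $Z(\omega)>0$ and
$$\ln b_t'(x)-\ln b_t(x)=\frac m2\,d_F(x,\hat x_t)-\frac12\ln\frac{Z(\omega)^2}{O^F(x,\omega)}.$$
By Jensen's inequality, the last logarithm has mean at most $\ln\sum_\omega Z(\omega)^2\le0$. ∎

*Proof of Theorem 1.* Algorithm 1 is an imitation of $\pi$, and we apply the covert case of Lemma 2. The kernels $Q_t$ and $R_t$ differ only on $I(z)\setminus F_t$, where they use the scenes $\hat x_t$ and $x_t$. Subadditivity of $h$ gives
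$$e_t\le\mathbb E\sum_z\nu_t(z)\sum_{i\in I(z)\setminus F_t}h_i(x_t,\hat x_t)=k\,\mathbb E\,d_{F_t}(x_t,\hat x_t).$$

We have $\ln b_0(x_0)=-\ell_0$, and Step 5 gives $\ln b_t(x_t)\ge\ln b'_{t-1}(x_{t-1})-\ell_t$. By induction, $b_t(x_t)$ and $b'_t(x_t)$ are positive almost surely. Given the past and $s_t$, the quantities $b_t$, $u$ and $F_t$ are fixed, and the readings have law $O^{F_t}(x_t)$. Applying Lemma 3 at each step and telescoping, we obtain
$$0\ \ge\ \mathbb E\ln b_T'(x_T)\ \ge\ \frac m2\sum_{t\le T}\mathbb E\,d_{F_t}(x_t,\hat x_t)-\sum_{t\le T}\mathbb E\,\ell_t.$$
Thus $\sum_{t\le T}e_t\le(2k/m)\sum_{t\le T}\mathbb E\ell_t$ for every $T$. By (5), $\sum_t\gamma^te_t\le2k\Lambda/m$, and Lemma 2 gives the bound $4\sqrt{k\Lambda/m}$.

For noiseless sensors, $Q_t$ and $R_t$ are point masses, so $\mathrm{TV}$ and $h$ coincide on them. The last assertion of Lemma 2 then gives the bound $2k\Lambda/m$.

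If the branching is at most $D$, take the reference model to be uniform over the possible initial scenes and successors. Then $\Lambda\le H\ln D$ for every $\sigma$. Taking the infimum over $\sigma$ and the supremum over $\pi$ proves (2) and its noiseless version. ∎

*Proof of Theorem 2.* Set
$$n=\lfloor\log_2D\rfloor,\qquad\delta=\min\Bigl\{1,\sqrt{\tfrac{kn}{8m}}\Bigr\},\qquad\beta=\bigl(1-(1-1/k)^k\bigr)\delta,$$
so that $\delta/2\le\beta\le1$. Also set $T=\lceil H/2\rceil$ and $K=\lceil\sqrt{8T}\rceil$, so that $K\le4\sqrt T$.

*The game.* A state is a pair $(w,x)$, with $w\in\{0,\dots,2K\}$ and scene $x\in\{\pm1\}^n$. We start from $w_0=K$. The scene is drawn uniformly and independently at every step. There are $N\ge m$ identical sensors. Each outputs a blank with probability $1-1/k$, and outputs $(j,\tau)\in[n]\times\{\pm1\}$ with probability $(1+\delta\tau x_j)/(2kn)$.

Player 1 plays a pair $(j,\tau)$, and Player 2 plays $\theta\in\{\pm1\}^n$. The levels $0$ and $2K$ are absorbing. At any other level, $w$ moves by $\pm1$ with mean
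$$\tfrac12\bigl(\theta_j\tau-\beta\langle\theta,x\rangle/n\bigr)\in[-1,1].$$
The reward is $1-\mathbb E[w_{t+1}\mid s_t,a^1_t,a^2_t]/(2K)$. For a mixed action $R$ of Player 1, put $v_j=R(j,1)-R(j,-1)$. At a nonabsorbing level, the mean move is then
$$\frac12\sum_j\theta_j\bigl(v_j-\beta x_j/n\bigr).\tag{6}$$

*Covert play.* Player 1 draws $k$ sensor indices independently and uniformly. She plays the first nonblank output, or a uniform action if all are blank. Given everything Player 2 knows, her mixed action is a polynomial function of the empirical distribution of the $N$ outputs. At the true output law, this function gives $v_j=\beta x_j/n$. By the law of large numbers, the maximum of (6) over $\theta$ has an expectation $\epsilon_N$ that tends to $0$ as $N\to\infty$. Hence $\mathbb Ew_{t+1}\le K+(t+1)\epsilon_N$, and $V^{\rm c}(k)\ge\frac12-H\epsilon_N$.

*Watched play.* Fix any policy of budget $m$. Player 2 knows her history and hence her mixed action. He chooses $\theta_j$ to be the sign of $v_j-\beta x_j/n$.

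Condition on the earlier steps, on $w_t$, and on her selected set. The current scene is still uniform. Two scenes that differ only in coordinate $j$ satisfy
$$h_i=\frac{1-\sqrt{1-\delta^2}}{kn}\le\frac{\delta^2}{kn}$$
for every sensor $i$. The two laws of her readings are therefore within total variation $\sqrt{2m\delta^2/(kn)}\le1/2$. Since $|v_j-\beta/n|+|v_j+\beta/n|\ge2\beta/n$, averaging over such pairs gives $\mathbb E|v_j-\beta x_j/n|\ge\beta/(2n)$. By (6), the conditional drift at every nonabsorbing level is at least $\beta/4\ge\delta/8$.

Write $w_t-K=A_t+M_t$, where $A_t$ is the sum of the conditional drifts given the earlier steps and the current level. Then $A_t$ is nonnegative and nondecreasing, and $M_t$ is a martingale with $\mathbb EM_T^2\le T$. By Chebyshev's inequality, $|M_T|\le K/2$ with probability at least $1/2$. On this event, either $w_T$ is absorbing and $A_T\ge K/2$, or it is not and $A_T\ge\delta T/8$. Thus, for all $t\ge T$,
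$$\mathbb Ew_t-K\ \ge\ \mathbb EA_T\ \ge\ \tfrac12\min\{\delta T/8,\ K/2\}.$$
For $t<T$ we have $\mathbb Ew_t\ge K$. Since $\gamma^{T-1}\ge1-(T-1)/H\ge1/2$,
$$\frac12-V^{\rm w}(m)\ \ge\ \frac1{8K}\min\Bigl\{\frac{\delta T}8,\frac K2\Bigr\}\ \ge\ \min\Bigl\{\frac{\delta\sqrt H}{363},\frac1{16}\Bigr\}.$$
Finally, $n\ge\frac12\ln D$ and $H\ge1$ give $\delta\sqrt H\ge\frac14\min\{1,\sqrt{kH\ln D/m}\}$. The right-hand side is therefore at least $\frac1{1452}\min\{1,\sqrt{kH\ln D/m}\}$, for every $N$. Taking $N$ large completes the proof. ∎

*Proof of Theorem 3.*

*Upper bounds.* Given a controller $\pi$ of budget $k$, define an imitation as follows. At step $t$, let $q$ be the law of $I(z)$ under $\nu_t$. Run an optimal forecaster for $q$ in (3), and put $Q_t(\cdot\mid z)=Q_{I(z)}$. The forecaster has risk at most $\varphi$ at every scene, so $e_t\le\varphi$ in the private case of Lemma 2. This gives $\Gamma\le\sqrt{8H\varphi}$. For noiseless sensors, $R_t$ is a point mass, so $\mathrm{TV}\le2h$ and $\Gamma\le2H\varphi$. The bound $\Gamma\le1$ is immediate.

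*Lower bound.* Fix $q$, and let $\varphi_q$ be the inner minimax value in (3). The risk vectors of deterministic forecasters form a compact subset of $\mathbb R^X$, and randomization yields its convex hull. By the minimax theorem, there is a prior $\mu$ on $X$ under which every forecaster has average risk at least $\varphi_q$. Put
$$\alpha=(1+H\varphi_q/2)^{-1/2},\qquad P_x(I,y)=q(I)\,O^I(x,y).$$

Fix an integer $K\ge1$ and the grid $\mathcal W=\{0,1/K,\dots,1\}$. A state is a pair $(w,x)\in\mathcal W\times X$, where $w$ is the wealth of Player 2. The initial wealth is $\alpha/2$, rounded down to the grid. The scene is drawn independently from $\mu$ at every step.

The actions of Player 1 are the pairs $(I,y)$, where $|I|\le k$ and $y$ is an output vector for $I$. The actions of Player 2 are the functions $\theta:A^1\to\mathcal W$. The bet $\theta$ is *accepted* if
$$\sum_aP_x(a)\,\theta(a)\le w+1/K.$$
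The next wealth is $\theta(a^1)$ if the bet is accepted, and $w$ otherwise. The reward is one minus the next wealth.

In the private game, Player 1 draws $I\sim q$ and plays $I$ together with its readings. Given everything Player 2 knows, her action has law $P_x$. Expected wealth then grows by at most $1/K$ per step, so
$$V^{\rm p}(k)\ge1-\alpha/2-H/K.\tag{7}$$

In the watched game, fix any policy of budget $m$. Player 2 keeps a number $W_t\in(0,1]$, starting from $W_0=\alpha/2$. When the scene is $x$ and her mixed action is $R$, he computes
$$U(a)=\frac{W_tR(a)}{W_tR(a)+(1-W_t)P_x(a)},$$
with $U(a)=0$ if $R(a)=0$. He bets $U$ rounded down to the grid, and sets $W_{t+1}=U(a^1_t)$.

If $W_t<1$, the map $\eta\mapsto W_t\eta/(W_t\eta+1-W_t)$ is concave and increasing. Jensen's inequality with $\eta=R/P_x$ gives $\sum_aP_x(a)U(a)\le W_t$. If $W_t=1$, this inequality is trivial. By induction, every bet is accepted, and $w_t$ is $W_t$ rounded down.

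Let $\psi(W)=\sqrt{(1-W)/W}$. Direct substitution gives
$$\sum_{a:R(a)>0}R(a)\,\psi(U(a))=\psi(W_t)\sum_a\sqrt{R(a)P_x(a)}.$$
Write $R(I,y)=q'(I)Q_I(y)$ and $h_I=h(O^I(x),Q_I)$. By the Cauchy–Schwarz inequality,
$$\sum_a\sqrt{R(a)P_x(a)}=\sum_I\sqrt{q'(I)q(I)}\,(1-h_I)\le\Bigl(\sum_Iq(I)(1-h_I)^2\Bigr)^{1/2}\le1-\frac12\sum_Iq(I)h_I.$$
Given the earlier steps, the scene has law $\mu$, and her selection together with $(Q_I)$ is a forecaster. Hence $\mathbb E\psi(W_t)\le\psi(W_0)(1-\varphi_q/2)^t$.

We have $1-W\le\psi(W)/2$, and
$$(1-\gamma)\sum_t\gamma^t(1-\varphi_q/2)^{t+1}=\frac{1-\varphi_q/2}{1+(H-1)\varphi_q/2}\le\alpha^2.$$
Therefore
$$V^{\rm w}(m)\le\frac1K+\frac{\alpha^2}2\,\psi(\alpha/2)=\frac1K+\frac\alpha2\sqrt{\alpha(2-\alpha)}\le\frac1K+\frac\alpha2.$$
With (7), this gives $\Gamma\ge1-\alpha-(H+1)/K$. Letting $K\to\infty$ and taking the supremum over $q$ proves the general lower bound.

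The function $c\mapsto1-(1+c/2)^{-1/2}$ is concave and increasing, vanishes at $0$, and exceeds $1/6$ at $1$. It is therefore at least $\frac16\min\{1,c\}$, which gives the stated noiseless form. ∎

*Proof of Proposition 1.* For the upper bounds, fix $q$ and choose a probability vector $\bar u$ with $\bar u_i\ge q\{I:i\in I\}/k$. The forecaster draws $m$ sensors independently from $\bar u$.

(a) The forecaster reads a distinct copy for each draw, computes a maximum likelihood scene $\hat x$, and outputs $Q_I=O^I(\hat x)$. Put $d(x,x')=\sum_i\bar u_ih_i(x,x')$. Its loss at $x$ is at most $k\,d(x,\hat x)$. Given the draws, the probability under $x$ that $x'$ has at least the likelihood of $x$ is at most $\rho_F(x,x')$. Averaging over the draws gives
$$\mathbb P_x(\hat x=x')\le(1-d(x,x'))^m\le e^{-m\,d(x,x')}.$$
Thus $\mathbb E_xe^{m\,d(x,\hat x)}\le|X|$, and Jensen's inequality gives $\mathbb E_xd(x,\hat x)\le\ln|X|/m$.

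(b) We use the following result of [20]. For a class of binary functions of VC dimension at most $v$, there is a prediction rule that, for every target in the class and every input distribution, errs on a fresh input with probability at most $2v/(m+1)$ after $m$ independent labeled examples. Let $Q_I$ be the point mass at this rule's predictions on $I$. A union bound over $I$ gives $\varphi\le2kv/(m+1)$.

For the lower bound, take $v$ groups of $M=4\lceil m/v\rceil$ cells. A scene occupies one cell in each group, and each cell has a sensor that reports whether it is occupied. No two cells of one group can be shattered, so the VC dimension is at most $v$. Draw the scene uniformly. Let $q$ choose a uniform group and then a uniform subset of $k'=\min\{k,M/4\}$ of its cells.

Fix $F$ with $|F|\le m$. At least half of the groups have a set $U$ of unread cells with $|U|\ge M/2$. In such a group, the occupied cell lies in $U$ with probability $|U|/M$, and it is then uniform on $U$ given the readings. For a set $I$ of $k'$ cells in this group, the likeliest output is then all zeros, with probability $1-|I\cap U|/|U|\ge1/2$. Given the group, the expected mass that any forecast puts on wrong outputs is therefore at least $\mathbb E|I\cap U|/M\ge k'/(2M)$. The loss $h$ is at least half of this mass. Averaging over the groups gives
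$$\varphi\ge\frac{k'}{8M}\ge\frac1{64}\min\{1,kv/m\}.$$

(c) Let $q$ select the only sensor. A forecaster with zero risk must almost surely output the true law under each of the two scenes. Whether or not it reads the sensor, some observation has positive probability under both scenes, and its forecast there cannot equal two distinct laws. Since the minimum in (3) is attained, $\varphi>0$. ∎
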